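# Instability limits for the consensusability of linear interconnected multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how unstable identical agents of order $n$ can be if a given network is to bring them to consensus with a common static gain. The setting is that of Turan, Xu and Ferrari-Trecate: controllable single-input agents in discrete time, commuting physical and communication Laplacians, and a coupling matrix proportional to the state matrix. Instability is measured by the product of the unstable eigenvalues of the scaled state matrix. Except on networks that tolerate every agent, their sufficient condition caps this product at a constant. We show that the true limit is unbounded in $n$, and we find the leading term of its logarithm, with the exact constant, for every fixed network in this setting. The term has order $n$, $n/\log n$ or $\log n$, according to two integers read from the Laplacian spectra. We also give an example in which weakening one physical link destroys consensusability over an exponentially wide range of weights.

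## 1. Introduction

### 1.1 Motivation and state of the art

A multi-agent system (MAS) is consensusable if some distributed protocol of a given class makes its agents agree asymptotically. In discrete time, the obstacle is usually measured by the Mahler measure $M(A)=\prod_\nu\max(1,|\lambda_\nu(A)|)$ of the state matrix.

You and Xie (2011) show that controllable single-input agents without physical coupling are consensusable if $M(A)<(\gamma_c+1)/(\gamma_c-1)$. Here $\gamma_c$ is the ratio of the extreme nonzero Laplacian eigenvalues. The bound is also necessary when no eigenvalue of $A$ lies inside the unit circle. Gu et al. (2012) relax it by using dynamic protocols.

Turan et al. (2020a) study linear interconnected MASs (LIMASs), whose agents are also physically coupled. Their Proposition 1 is a sufficient condition on $M(\bar A)$, where $\bar A$ is a multiple of $A$ fixed by the coupling. Turan et al. (2020b) add a test based on linear programming. Both papers conclude that weak coupling is favorable.

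These works leave open how large $M(\bar A)$ can be for a consensusable LIMAS. That quantity bounds the reach of every possible sufficient condition. To our knowledge, its growth with the agent order has not been determined, even without coupling.

### 1.2 Objectives and contributions

Fix a network, and let $H_n$ be the supremum of $\log M(\bar A)$ over consensusable agents of order $n$, under Assumptions 1–3 below. Section 2 reduces the network to $\ell$ modes with radii $1=r_1\ge\dots\ge r_\ell>0$, of which $k$ equal one. With $G$ denoting Catalan's constant, we prove the following as $n\to\infty$.

| Network | $H_n$ |
|---|---|
| $\ell=1$ | $+\infty$ |
| $\ell=2$ | $\beta(r_2)\,n+O(1)$, with $\beta$ explicit and $\beta(1)=2G/\pi$ |
| $\ell\ge3,\ k=1$ | $n\log(1/r_2)+\text{an explicit constant}+o(1)$ |
| $\ell\ge3,\ k=2$ | $\left(\frac{2G}{\pi}\log\frac1{r_3}+o(1)\right)\frac{n}{\log n}$ |
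| $k\ge3$ | $\frac{\log n}{k-2}+O(\log\log n)$ |

Each finite entry consists of a necessary condition and a family of agents that matches it. The third and fourth regimes occur only with physical coupling.

Several ingredients come from earlier work.

- Simultaneous stabilization is treated as a problem on omitted values by Blondel et al. (1994).
- The number $e^{2G/\pi}=1.7916\ldots$ appears in Boyd's (1992) inequality for factors of polynomials.
- The fourth regime uses an approximation theorem of Carneiro and Vaaler (2010).
- The factor $1/(k-2)$ is classical for meromorphic functions that omit $k$ values in a disk (Nevanlinna, 1970). Our upper bound in the last regime adapts the classical argument. The main work there is to attain it with real polynomials of degree $n$.

Section 2 states the problem and Section 3 solves it. Section 4 gives examples, including the one on weak coupling, and Section 5 concludes.

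### 1.3 Notation

The mean of $u$ over $|z|=r$ is $\langle u\rangle_r$, and $\langle u\rangle=\langle u\rangle_1$. Normalized arc measure is written $\operatorname{meas}$, and $\|u\|_1=\langle|u|\rangle$. The open unit disk is $\mathbb D$, and $\log^+=\max(\log,0)$. Positive constants $C$ may change from line to line. Constants and error terms may depend on the network, but are uniform over agents, and constants do not depend on $n$.

### 1.4 Preliminaries on complex analysis

For $P=\prod_{\nu=1}^n(1-a_\nu z)$ and $0<r\le1$, Jensen's formula gives
$$\langle\log|P|\rangle_r=\sum_\nu\log^+(r|a_\nu|),\qquad \langle\log|P|\rangle\le\langle\log|P|\rangle_r+n\log\frac1r. \tag{1}$$

*Schottky's theorem.* The holomorphic functions on $|z|<r$ that omit two given finite values and take a given value at $0$ are uniformly bounded on each smaller disk.

*Hyperbolic metric* (Ahlfors, 1973; Nevanlinna, 1970). A plane domain $\Omega$ that misses at least two points has a hyperbolic density $\sigma_\Omega$, with $\Delta\log\sigma_\Omega=\sigma_\Omega^2$ and the following properties.

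- **(H1)** Every holomorphic $f:\mathbb D\to\Omega$ satisfies $\sigma_\Omega(f)|f'|\le2/(1-|z|^2)$. Equality holds for universal covering maps.
- **(H2)** Enlarging $\Omega$ decreases $\sigma_\Omega$. In particular, $\sigma_\Omega(\zeta)\le2/\operatorname{dist}(\zeta,\partial\Omega)$.
- **(H3)** If $\mathbb C\setminus\Omega$ is finite, then $1/\sigma_\Omega(\zeta)$ is comparable to $|\zeta-v|\log(1/|\zeta-v|)$ near each missing point $v$, and to $|\zeta|\log|\zeta|$ near infinity.

*Approximation* (Carneiro and Vaaler, 2010, Theorem 1.4). Let $\Lambda(\theta)=\log|1-e^{i\theta}|$. For each integer $L\ge1$ there is a real trigonometric polynomial $Q_L$ of degree less than $L$ with
$$\|\Lambda-Q_L\|_1=\frac{2G}{\pi L}. \tag{2}$$

## 2. Problem Formulation

Consider $N\ge2$ agents with closed-loop dynamics
$$x^+=(I_N\otimes A-\mathcal L_p\otimes A_p+\mathcal L_c\otimes BK)\,x, \tag{3}$$
where $A,A_p\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$ and $K\in\mathbb R^{1\times n}$. The matrices $\mathcal L_p$ and $\mathcal L_c$ are the Laplacians of undirected weighted physical and communication graphs, and the latter graph is connected. The LIMAS is *consensusable* if some $K$ makes all differences $x_i-x_j$ tend to zero from every initial state.

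**Assumption 1.** $\mathcal L_p\mathcal L_c=\mathcal L_c\mathcal L_p$.

**Assumption 2.** $A_p=\alpha A$ for a given $\alpha\in\mathbb R$.

We call $(\mathcal L_p,\mathcal L_c,\alpha)$ the *network*. Let $(\lambda_{p,i},\lambda_{c,i})$, $i=2,\dots,N$, be the joint eigenvalues on the zero-average subspace, and put $\alpha_i=1-\alpha\lambda_{p,i}$.

**Assumption 3.** The pair $(A,B)$ is controllable, and every $\alpha_i$ is nonzero.

For $n\ge2$, these are exactly the hypotheses of Proposition 1 in Turan et al. (2020a). As shown there, a gain achieves consensus if and only if all the matrices $\alpha_iA+\lambda_{c,i}BK$ are Schur stable. Let $\alpha_{\max}$ and $\alpha_{\min}$ be the extreme values of $|\alpha_i|$, and set $\bar A=\alpha_{\max}A$.

**Problem 1 (Instability limit).** For a fixed network, find the supremum $H_n$ of $\log M(\bar A)$ over all controllable pairs $(A,B)$ of order $n$ for which (3) is consensusable.

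Each mode can be written as
$$\alpha_iA+\lambda_{c,i}BK=\pm r(\bar A+tBK),\qquad t=\frac{\alpha_{\max}\lambda_{c,i}}{\alpha_i},\quad r=\frac{|\alpha_i|}{\alpha_{\max}}.$$
Among modes with the same $t$, only the largest $r$ matters. Discarding the others leaves pairs $(t_j,r_j)$, $j=1,\dots,\ell$, with distinct nonzero $t_j$. Order them so that $1=r_1\ge\dots\ge r_\ell$, and let $k$ be the number of radii equal to one.

Since $BK$ has rank at most one,
$$\det\big(I-z(\bar A+tBK)\big)=p(z)+tq(z),$$
where $p,q$ are real polynomials of degree at most $n$ with $p(0)=1$ and $q(0)=0$. Every such pair is realized by a system in controllable companion form. Consensus holds exactly when each
$$P_j=p+t_jq$$
has no zero in $|z|\le r_j$.

Call such a pair $(p,q)$ *admissible* if each $P_j$ has no zero in the open disk $|z|<r_j$. In that case $(p(sz),q(sz))$ gives consensus for every $0<s<1$. By (1), $\log M(\bar A)=\langle\log|p|\rangle$. Letting $s\to1$ shows that Problem 1 is equivalent to the following one.

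**Problem 2 (Polynomial form).** Find $H_n=\sup\langle\log|p|\rangle$ over admissible pairs of degree at most $n$.

In particular, $H_n$ is nondecreasing. If $\ell=1$, every $p$ is allowed by choosing $P_1=1$, so $H_n=\infty$. From now on $\ell\ge2$.

**Remark 1.** The sufficient condition of Turan et al. (2020a) reads
$$d_0^2\lambda_{c,\max}^2<\alpha_{\min}^2-\alpha_{\max}^2\big(1-M(\bar A)^{-2}\big),$$
where $2d_0$ is the difference between the largest and smallest of the ratios $\alpha_i/\lambda_{c,j}$. For $\ell\ge2$ we have $d_0>0$. The condition therefore forces $M(\bar A)<\alpha_{\max}/(d_0\lambda_{c,\max})$, whatever the order $n$.

## 3. Limits of Consensusability

For $j\ge2$, put $v_j=t_j/(t_j-t_1)$. These numbers are real, distinct, and different from $0$ and $1$. Eliminating $q$ gives
$$p=v_jP_1+(1-v_j)P_j,\qquad \frac{P_j}{P_1}=\frac{p/P_1-v_j}{1-v_j}. \tag{4}$$
Thus $(p,q)$ can be specified through $(P_1,P_2)$ or through $(P_1,p)$.

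For an admissible pair, write
$$P_1=\prod_{\nu=1}^n(1-a_\nu z),\qquad P_2=\prod_{\nu=1}^n(1-b_\nu z),\qquad |a_\nu|\le1,\quad |b_\nu|\le\frac1{r_2}.$$
On $|z|<r_2$, define $g=\log(P_2/P_1)=\sum_{m\ge1}g_mz^m$. Then
$$mg_m=\sum_\nu(a_\nu^m-b_\nu^m),\qquad |g_m|\le2n\,r_2^{-m}. \tag{5}$$
A third mode gives a bound that is independent of $n$.

**Lemma 1.** If $\ell\ge3$ and $0<s<r_3$, there is a constant $C_s$ such that $|g_m|\le C_ss^{-m}$ for all $m$ and all admissible pairs.

*Proof.* By (4), on $|z|<r_3$ the holomorphic function $P_2/P_1$ omits $0$ and $(v_3-v_2)/(1-v_2)$. It equals $1$ at the origin. Schottky's theorem, applied to this function and to its reciprocal, bounds $|\operatorname{Re}g|$ on $|z|=s$. The $m$-th Fourier coefficient of $\operatorname{Re}g$ on that circle is $g_ms^m/2$. ∎

The next lemma rules out cancellation in our constructions.

**Lemma 2.** Fix $a>0$, $b\ge0$ and $c_1,c_2\ne0$. There is a constant $C$ such that, for all integers $d\ge1$,
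$$\big\langle\log|c_1(1-az)^d+c_2(1+bz)^d|\big\rangle\ge d\,\big\langle\log\max(|1-az|,|1+bz|)\big\rangle-C.$$

*Proof.* Let $\psi(\theta)=\log|1-ae^{i\theta}|-\log|1+be^{i\theta}|$ and $X=\big|d\psi+\log|c_1/c_2|\big|$. The modulus of the sum is at least $1-e^{-X}$ times that of its larger term.

The function $\psi$ is even, and $\psi'\ge a(1+a)^{-2}\sin\theta$ on $(0,\pi)$. It therefore increases by at least $h^2/C$ on any subinterval of length $h$. Hence $\operatorname{meas}\{X<x\}\le C\sqrt x$, uniformly in $d$, and
$$-\langle\log(1-e^{-X})\rangle=\int_0^\infty\frac{\operatorname{meas}\{X<x\}}{e^x-1}\,dx\le C.\qquad∎$$

### 3.1 Networks with two modes

**Proposition 1.** Suppose that Assumptions 1–3 hold and $\ell=2$. Then
$$H_n=\beta(r_2)\,n+O(1),\qquad \beta(r)=\big\langle\log\max(|1-z|,|1+z/r|)\big\rangle.$$

*Proof.* For the lower bound, take $P_1=(1-z)^n$ and $P_2=(1+z/r_2)^n$, and apply (4) and Lemma 2.

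For the upper bound, (4) gives $|p|\le C\max(|P_1|,|P_2|)$. Hence
$$\langle\log|p|\rangle\le C+\sum_\nu\Phi(a_\nu,b_\nu),\qquad \Phi(a,b)=\big\langle\log\max(|1-az|,|1-bz|)\big\rangle.$$
The function $\Phi$ is subharmonic in each variable, so it suffices to maximize it over $|a|=1$, $|b|=1/r_2$.

For each $x$, the sets $\{|1-az|>x\}$ and $\{|1-bz|>x\}$ are arcs of the unit circle whose lengths depend only on $x$, $|a|$ and $|b|$. Their union is largest when their centers are antipodal. Thus $\Phi(a,b)\le\Phi(1,-1/r_2)=\beta(r_2)$. ∎

**Remark 2.** The proof shows that $\beta$ is nonincreasing. The Fourier series of $\log|1+e^{i\theta}|$ gives
$$\beta(1)=\frac2\pi\int_0^{\pi/2}\log|1+e^{i\theta}|\,d\theta=\frac{2G}{\pi}.$$
So every two-mode network tolerates some agents with $M(\bar A)\ge1.79^n/C$.

### 3.2 Three or more modes, one of unit radius

**Proposition 2.** Suppose that Assumptions 1–3 hold, $\ell\ge3$ and $k=1$. Then
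$$H_n=n\log\frac1{r_2}+\log\min_{j:\,r_j=r_2}|1-v_j|+o(1).$$

*Proof.* Take $P_1=1$ and $p=1-cz^n$, with $c=\min_{j\ge2}|1-v_j|r_j^{-n}$. By (4), $P_j=1-cz^n/(1-v_j)$, so the pair is admissible. For large $n$, the minimum is attained at an index with $r_j=r_2$, and $\langle\log|p|\rangle=\log c$. This is the lower bound.

For the upper bound, order the modes so that $j=2$ attains the minimum in the statement, and write $r=r_2<1$. For $|z|=1$,
$$r^{-2}|1-ar^2z|^2-|1-az|^2=(1-r^2)(r^{-2}-|a|^2).$$
The right side is nonnegative for $|a|\le1/r$, and bounded away from zero for $|a|\le1$. Hence there is $\eta<1$, depending only on $r$, such that
$$|P_2(z)|\le r^{-n}|P_2(r^2z)|,\qquad |P_1(z)|\le\eta^nr^{-n}|P_1(r^2z)|.$$
Fix $s<r_3$. By (5), Lemma 1 and dominated convergence,
$$|g(r^2z)|\le\sum_{m\ge1}\min\big(2nr^m,\ C_s(r^2/s)^m\big)=o(n).$$
Thus $|P_1(r^2z)|\le e^{o(n)}|P_2(r^2z)|$, and (4) yields
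$$|p(z)|\le\big(|1-v_2|+o(1)\big)\,r^{-n}|P_2(r^2z)|.$$
Take logarithms and average, using $\langle\log|P_2|\rangle_{r^2}=0$. ∎

### 3.3 Three or more modes, two of unit radius

**Proposition 3.** Suppose that Assumptions 1–3 hold, $\ell\ge3$ and $k=2$. Then
$$H_n=\Big(\frac{2G}{\pi}\log\frac1{r_3}+o(1)\Big)\frac n{\log n}.$$

*Proof.* For the lower bound, put $L=\lceil\log n/\log(1/r_3)\rceil$ and $d=\lfloor n/L\rfloor$, and take
$$P_1=(1-z^L)^d,\qquad P_2=(1+z^L)^d.$$
Neither has a zero in $\mathbb D$. On $|z|\le r_3$ we have $d|z|^L\le1/L$, so both tend uniformly to $1$ there. Every other $P_j$ is a fixed affine combination of them and also tends to $1$. The pair is therefore admissible for large $n$. The substitution $z\mapsto z^L$ preserves means on the unit circle, so Lemma 2 gives $H_n\ge(2G/\pi)d-C$.

For the upper bound, both $\log|P_1|$ and $\log|P_2|$ have mean zero. From $|p|\le C\max(|P_1|,|P_2|)$ we obtain
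$$\langle\log|p|\rangle\le C+\tfrac12\big\|\log|P_2/P_1|\big\|_1. \tag{6}$$

For $|a|\le1$, let $\omega_a$ be the probability measure on the circle with $\hat\omega_a(m)=a^m$ for $m\ge0$. It is a Poisson kernel or a point mass. Comparing Fourier coefficients shows that $\log|1-ae^{i\theta}|=(\Lambda*\omega_a)(\theta)$. Consequently,
$$\log|P_2/P_1|=\Lambda*\mu,\qquad \mu=\sum_\nu(\omega_{b_\nu}-\omega_{a_\nu}).$$
The measure $\mu$ has total variation at most $2n$. Also $\hat\mu(0)=0$, and $|\hat\mu(\pm m)|=m|g_m|$ by (5).

Fix $s<r_3$. The Fourier coefficients of $Q_L$ are bounded by $\|Q_L\|_1\le C$. Thus (2) and Lemma 1 give
$$\|\Lambda*\mu\|_1\le2n\|\Lambda-Q_L\|_1+\|Q_L*\mu\|_1\le\frac{4Gn}{\pi L}+C_sL^2s^{-L}.$$
Fix $0<\varepsilon<1$ and choose $L=\lfloor(1-\varepsilon)\log n/\log(1/s)\rfloor$. The last term is then $O(n^{1-\varepsilon}\log^2n)$. By (6),
$$\limsup_{n\to\infty}\frac{H_n\log n}{n}\le\frac{2G}{\pi}\,\frac{\log(1/s)}{1-\varepsilon}.$$
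Let $\varepsilon\to0$ and $s\to r_3$. ∎

**Remark 3.** The third mode removes exponential growth however strongly the coupling damps it. It forces the first two modes to nearly share about $\log n/\log(1/r_3)$ power sums of their eigenvalues. The limit in Proposition 1 is divided by that number.

### 3.4 At least three modes of unit radius

**Proposition 4.** Suppose that Assumptions 1–3 hold and $k\ge3$. Then
$$H_n=\frac{\log n}{k-2}+O(\log\log n).$$

*Proof.* Throughout, $n$ is large. Define
$$\Pi(\zeta)=\prod_{j=2}^k(\zeta-v_j),\qquad \Omega=\{\Pi\ne0\},\qquad D(\zeta)=\log^+|\zeta|+\sum_{j=2}^k\log^+\frac1{|\zeta-v_j|}.$$
Let $f:\mathbb D\to\Omega$ be holomorphic with $f(0)=1$, let $r<1$, and put $T=\langle\log^+|f|\rangle_r$. Each $\log|f-v_j|$, $2\le j\le k$, is harmonic with mean $\log|1-v_j|$. Its positive part has mean at most $T+C$, and so does its negative part. Therefore
$$\langle\log|\Pi(f)|\rangle_r=\log|\Pi(1)|,\qquad \langle D(f)\rangle_r\le kT+C. \tag{7}$$

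*Upper bound.* Given an admissible pair, take $f=p/P_1$ and $r=1-1/n$. By (4), $f$ maps $\mathbb D$ into $\Omega$. Put $U=\log(\sigma_\Omega|\Pi|)$. By (H3),
$$U(\zeta)\ge(k-2)\log^+|\zeta|-\log(1+D(\zeta))-C.$$
By (H1),
$$\Delta(U\circ f)=\sigma_\Omega(f)^2|f'|^2\le\frac4{(1-|z|^2)^2}=-\Delta\log(1-|z|^2).$$
So $U\circ f+\log(1-|z|^2)$ is superharmonic, and $\langle U(f)\rangle_r\le U(1)+\log n$. Concavity of the logarithm and (7) give
$$(k-2)T-\log(kT+C)\le\log n+C.$$
Hence $(k-2)T\le\log n+\log\log n+C$. Since $\langle\log|P_1|\rangle_r=0$, (1) gives $\langle\log|p|\rangle\le T+2$, as required.

*Lower bound.* We truncate a covering map. To keep the degree small, we first replace the punctures of $\Omega$ by small holes. Set
$$\varepsilon=e^{-\log^2n},\qquad R=\frac n{5\log^2n},\qquad r=1-\frac1R,$$
$$\Omega_\varepsilon=\{\zeta:\ |\zeta|<1/\varepsilon,\ \ |\zeta-v_j|>\varepsilon\text{ for }2\le j\le k\}.$$
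Write $\sigma_\varepsilon$ for the hyperbolic density of $\Omega_\varepsilon$. Let $f:\mathbb D\to\Omega_\varepsilon$ be the universal covering with $f(0)=1$ and $f'(0)>0$. This map is unique and the domain is symmetric about the real axis, so $f$ has real Taylor coefficients.

*Step 1: $T$ is large.* The function $\log|f'|$ is harmonic, and $f'(0)\le2/\sigma_\Omega(1)$. Equality in (H1), together with (7), gives
$$\big\langle\log\big(\sigma_\varepsilon(f)|\Pi(f)|\big)\big\rangle_r\ge\log R-C. \tag{8}$$

We now bound the integrand from above. Let $\delta(\zeta)=\min_{2\le j\le k}|\zeta-v_j|$, so that
$$|\Pi(\zeta)|/\delta(\zeta)\le C\max(1,|\zeta|)^{k-2}.$$
For $\zeta\in\Omega_{2\varepsilon}$ we have $\operatorname{dist}(\zeta,\partial\Omega_\varepsilon)\ge\delta(\zeta)/2$.

A weaker bound holds at every point $f(z)$ with $|z|=r$. Each of the functions $\phi=\varepsilon f$ and $\phi=\varepsilon/(f-v_j)$ maps $\mathbb D$ into itself, with $|\phi(0)|\le1/2$. The Schwarz–Pick lemma gives $1-|\phi(z)|\ge1/(3R)$. Since $\delta\le2/\varepsilon$ on $\Omega_\varepsilon$, it follows that
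$$\operatorname{dist}(f(z),\partial\Omega_\varepsilon)\ge\frac{\delta(f(z))}{6R}.$$

Let $E$ be the part of $|z|=r$ where $f\notin\Omega_{2\varepsilon}$. On $E$ we have $D(f)\ge\log(1/(2\varepsilon))$, so (7) gives $\operatorname{meas}E\le C(T+1)/\log^2n$. Using (H2) and the two distance bounds in (8),
$$\log R\le(k-2)T+C+(\operatorname{meas}E)\log R\le(k-2)T+C+\frac{C(T+1)}{\log n}.$$
Either $T>\log n$ or the last term is bounded. In both cases,
$$T\ge\frac{\log R}{k-2}-C. \tag{9}$$

*Step 2: truncation.* Let $F(z)=f(rz)$, and let $p$ be its Taylor polynomial of degree $n$. The coefficients of $f$ have modulus at most $1/\varepsilon$, and $r^n\le\varepsilon^5$. On $|z|\le1$,
$$|p-F|+|p'-F'|\le\varepsilon^{-1}\sum_{m>n}(m+1)r^m\le Cn^2\varepsilon^4<\varepsilon.$$
Thus $p$ is real, $p(0)=1$, and $p$ omits $v_2,\dots,v_k$ on the closed disk. Moreover $\langle\log^+|p|\rangle\ge T-\varepsilon$, so $p$ is not constant.

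*Step 3: $p$ is rarely small.* Let $\eta=\min(1,|v_2|/4,\dots,|v_k|/4)$. Suppose that $|z|=1$ and $|p(z)|<\eta$. Then $F(z)$ is at distance at least $\eta$ from $\partial\Omega_\varepsilon$. Equality in (H1) and (H2) give $|F'(z)|\ge rR\eta/2$, and hence $|p'(z)|\ge R/C$.

The real and imaginary parts of $p(e^{i\theta})$ each take any value at most $2n$ times. On the set $\{|p|<x\}$, each therefore has total variation at most $4nx$, so
$$\int_{\{|p|<x\}}|p'(e^{i\theta})|\,d\theta\le8nx.$$
It follows that $\operatorname{meas}\{|p|<x\}\le Cnx/R$ for $x\le\eta$. Consequently,
$$\Big\langle\log^+\frac1{|p|}\Big\rangle=\int_0^1\operatorname{meas}\{|p|<x\}\,\frac{dx}x\le\log\frac nR+C.$$
Together with (9) and Step 2, this gives
$$\langle\log|p|\rangle\ge\frac{\log n}{k-2}-C\log\log n.$$

*Step 4: admissibility.* Take $P_1=1$. By (4), $P_2,\dots,P_k$ have no zero in $\mathbb D$. This completes the proof if $\ell=k$.

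If $\ell>k$, Schottky's theorem and the Schwarz lemma give $|p(z)-1|\le C|z|$ for $|z|\le1/2$. Hence $p$ omits all the $v_j$ on a disk $|z|\le s$, with $s>0$ independent of $n$. Fix an integer $L\ge1$ with $r_{k+1}^L\le s$. Then $p(z^L)$ and $P_1=1$ define an admissible pair of degree at most $Ln$ with the same logarithmic mean. Since $L$ is constant and $H_n$ is nondecreasing, the bound follows for all large $n$. ∎

**Remark 4.** Without coupling, $k=\ell$ is the number of distinct nonzero eigenvalues of $\mathcal L_c$. The supremum of $M(A)$ is then of order $(1.7916\ldots)^n$ on an unweighted star with at least three nodes. On an unweighted path with $N\ge4$ nodes it is $n^{1/(N-3)+o(1)}$. By the necessity result of You and Xie (2011), agents that exceed their bound must have stable eigenvalues.

## 4. Examples

**All five regimes on one physical graph.** Take the physical graph simulated by Turan et al. (2020a), a four-cycle with edges $12,34,13,24$ of weight $0.1$. Give communication weights $y_1,y_2,y_3$ to the matchings $\{12,34\}$, $\{13,24\}$ and $\{14,23\}$. The Laplacians commute, with
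$$\lambda_p=(0.2,\,0.2,\,0.4),\qquad \lambda_c=2(y_2+y_3,\ y_1+y_3,\ y_1+y_2).$$

| $\alpha$ | $(y_1,y_2,y_3)$ | $(\ell,k)$ | Leading term of $H_n$ |
|---|---|---|---|
| $0.3$ | $(22,22,25)$ | $(1,1)$ | $\infty$ |
| $0.3$ | $(1,1,1)$ | $(2,1)$ | $\beta(44/47)\,n$ |
| $-0.3$ | $(1,2,3)$ | $(3,1)$ | $n\log(56/53)$ |
| $0.3$ | $(1,2,3)$ | $(3,2)$ | $\frac{2G}\pi\log(47/44)\,n/\log n$ |
| $0$ | $(1,2,3)$ | $(3,3)$ | $\log n$ |

The second row is the network they simulate. Their sufficient condition requires $M(\bar A)<2.84$ there, while the true limit is at least $1.79^n/C$.

**Weakening a link.** Consider three agents with a complete unit-weight communication graph and $A_p=A$. Let the physical graph have one link, of weight $w/2$ with $0<w<1$. The modes are $A+3BK$ and $(1-w)A+3BK$. Thus $r_2=1-w$, and (4) becomes
$$wp=P_1-(1-w)P_2. \tag{10}$$

**Proposition 5.** Let $(A,B)$ be controllable with $\det(I-zA)=2-(1-z)^n$. This three-agent LIMAS is consensusable for $w=1/2$. Fix $0<\gamma_1<\gamma_2<\kappa$, where $\kappa=\langle\log^+|1-z|\rangle\approx0.323$. For all large $n$, it is not consensusable for any $w\in[e^{-\gamma_2n},e^{-\gamma_1n}]$.

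*Proof.* For $w=1/2$, take $P_1=1$ and $P_2=(1-z)^n$, which has no zero in $|z|\le1/2$.

Suppose now that an admissible pair exists for some $w$ in the stated interval. All estimates below are uniform in $w$. Fix $s\in(0,1)$ with $(1+s)/(1-s)\le e^{\gamma_1/2}$. On $|z|\le s$ we have $|p|\le3(1+s)^n$ and $|P_1|\ge(1-s)^n$. By (10),
$$e^g=\frac{1-wp/P_1}{1-w}=1+O(e^{-\gamma_1n/2})$$
on this disk. Cauchy's estimate gives $|g_m|\le Ce^{-\gamma_1n/2}s^{-m}$.

Fix $r<1$ with $\log(1/r)<\kappa-\gamma_2$. Using the last bound for $m\le\sqrt n$ and (5) for $m>\sqrt n$, we find that $g\to0$ uniformly on $|z|=r$. For large $n$, (10) then gives $w|p|\le|P_1|$ on that circle. By (1),
$$\langle\log|p|\rangle\le\big(\gamma_2+\log(1/r)\big)n.$$
However, Lemma 2 with $a=1$ and $b=0$ gives $\langle\log|p|\rangle\ge\kappa n-C$. This is a contradiction for large $n$. ∎

**Remark 5.** The determinant condition in Proposition 2 of Turan et al. (2020a), as stated in the March 2020 version, is not necessary for $n>1$. On the three-agent network with $w=1/2$, take
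$$A=\begin{bmatrix}0&1\\3&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}-1&0\end{bmatrix}.$$
The two modes have spectral radii $0$ and $\sqrt3/2$, so consensus holds. That condition would require $|3/4-3|<2$. Its proof uses the same gain entry in canonical coordinates that differ from mode to mode.

## 5. Conclusion and Future Perspectives

For controllable single-input agents, commuting Laplacians and $A_p=\alpha A$, we have found the leading term of the largest instability that each fixed network can tolerate. The bound $\log M(\bar A)\le H_n$ is necessary for consensusability and cannot be lowered. It is a limit over all agents of order $n$, and does not guarantee consensus for a particular agent. Since $H_n\to\infty$, no bound on $M(\bar A)$ that is independent of the order is necessary on any of these networks.

The $O(\log\log n)$ term in Proposition 4 remains undetermined. It would also be useful to have estimates that are uniform as modes approach each other, and to find the corresponding limits without Assumption 1.

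## References

Ahlfors, L.V. (1973). *Conformal Invariants*. McGraw-Hill.

Blondel, V., Gevers, M., Mortini, R., and Rupp, R. (1994). Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice. *SIAM Journal on Control and Optimization*, 32.

Boyd, D.W. (1992). Two sharp inequalities for the norm of a factor of a polynomial. *Mathematika*, 39.

Carneiro, E. and Vaaler, J.D. (2010). Some extremal functions in Fourier analysis, III. *Constructive Approximation*, 31. arXiv:0809.4053.

Gu, G., Marinovici, L., and Lewis, F.L. (2012). Consensusability of discrete-time dynamic multiagent systems. *IEEE Transactions on Automatic Control*, 57.

Nevanlinna, R. (1970). *Analytic Functions*. Springer.

Turan, M.S., Xu, L., and Ferrari-Trecate, G. (2020a). Consensusability of linear interconnected multi-agent systems. arXiv:2003.07121.

Turan, M.S., Xu, L., and Ferrari-Trecate, G. (2020b). On consensusability of linear interconnected multi-agent systems and simultaneous stabilization. arXiv:2010.10632.

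You, K. and Xie, L. (2011). Network topology and communication data rate for consensusability of discrete-time multi-agent systems. *IEEE Transactions on Automatic Control*, 56.
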